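# Communication Efficient Decentralized Continuous DR-Submodular Maximization without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

For decentralized monotone DR-submodular maximization, the method of Gao, Xu and Vucetic reaches $(1-1/e)\mathrm{OPT}-\epsilon$ with $O(1/\epsilon^2)$ samples per worker and $O(1/\epsilon)$ communication rounds. It assumes that the gradients are both bounded and Lipschitz. We remove the second assumption and also reduce the number of rounds. On $K$ workers with spectral gap $\rho$, our method uses $\tilde O(1/\sqrt{\rho\epsilon})$ rounds and $O(1/(K\epsilon^2))+\tilde O(1/\sqrt\epsilon)$ samples per worker, independently of the dimension. The best published guarantee without smoothness that we know of requires $O(1/\epsilon^2)$ rounds. We also prove that our communication complexity is optimal up to logarithmic factors among methods making polynomially many oracle calls.

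## 1 Introduction

Continuous DR-submodular functions model diminishing returns in resource allocation, experimental design and recommendation. When the data are spread over a network of $K$ workers, the task is

$$\max_{x\in\Omega} f(x)=\frac1K\sum_{k=1}^K f^{(k)}(x),\qquad f^{(k)}(x)=\mathbb E_{\xi\sim\mathcal D^{(k)}}F^{(k)}(x;\xi).\tag{1}$$

Here $\Omega$ is compact and convex, and each $f^{(k)}$ is monotone and DR-submodular. Worker $k$ samples gradients of its own function and exchanges messages with its neighbors.

Decentralized Frank-Wolfe methods for Eq. (1) were developed by [Mokhtari *et al.*, 2018], [Xie *et al.*, 2019] and [Gao *et al.*, 2021]. Their guarantees depend polynomially on a Lipschitz constant of the gradient, which is large when the objective saturates sharply. Boosted gradient methods [Zhang *et al.*, 2023; Wan *et al.*, 2026] avoid this constant but need $O(1/\epsilon^2)$ rounds. This leaves a basic question: *how much communication does Eq. (1) require if the gradients are merely bounded?*

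We answer it up to logarithmic factors. Our contributions, compared with earlier results in Table 1, are the following.

- We give a decentralized priced continuous greedy method (DePCG) that needs $\tilde O(1/\sqrt{\rho\epsilon})$ rounds without smoothness. Its sample complexity is $O(1/\epsilon^2)$, with linear speedup in the leading term.
- We show that the slack in the usual DR-submodular inequality can pay for the regularization that a nonsmooth objective requires.
- We prove a matching communication lower bound, valid for randomized methods with messages of any size.

| Method | Needs smoothness | Samples per worker | Communication |
|---|---|---|---|
| DeSCG [Mokhtari *et al.*, 2018] | yes | $O(1/\epsilon^3)$ | $O(1/\epsilon^3)$ |
| DeSGTFW [Xie *et al.*, 2019] | yes | $O(1/\epsilon^3)$ | $O(1/\epsilon)$ |
| DeSVRFW-gt [Gao *et al.*, 2021] | yes | $O(1/\epsilon^2)$ | $O(1/\epsilon)$ |
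| DOBGA [Zhang *et al.*, 2023] | no | $O(1/\epsilon^2)$ | $O(1/\epsilon^2)$ |
| **DePCG (Theorem 1)** | **no** | $O(1/(K\epsilon^2))+\tilde O(1/\sqrt\epsilon)$ | $\tilde O(1/\sqrt\epsilon)$ |
| **Lower bound (Theorem 2)** | no | any polynomial | $\tilde\Omega(1/\sqrt\epsilon)$ |

Table 1: The cost of reaching $(1-1/e)\mathrm{OPT}-\epsilon$.

## 2 Related Work

**Continuous DR-submodular maximization.** Continuous greedy attains the ratio $1-1/e$ [Calinescu *et al.*, 2011; Bian *et al.*, 2017], and the optimal order of the sample complexity is $1/\epsilon^2$ [Hassani *et al.*, 2019]. Averaging gradients along a ray, which we use, comes from non-oblivious local search and boosting [Filmus and Ward, 2014; Zhang *et al.*, 2022]. Parallel algorithms for special constraints, such as [Ene *et al.*, 2019], have relative error guarantees with dimension-dependent round counts. Our lower bound borrows the idea of multiplying a chain of hidden penalties by a hard instance from [Li *et al.*, 2020], which builds on the symmetry gap of [Vondrák, 2013].

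**Decentralized optimization.** Our closest predecessor is Theorem 2 of [Gao *et al.*, 2021], which combines variance reduction with gradient tracking. Later work has mostly studied the online problem. The $\tilde O(\sqrt T)$ regret bounds of [Zhang *et al.*, 2023; Wan *et al.*, 2026; Lu *et al.*, 2026] use $T$ exchanges, so they give $\tilde O(1/\epsilon^2)$ rounds for Eq. (1). For nonsmooth convex minimization, the optimal number of rounds is of order $1/(\epsilon\sqrt\rho)$ [Scaman *et al.*, 2018]. From that literature we take averaging over a spanning tree and splitting a hard chain between distant workers [Arjevani and Shamir, 2015; Scaman *et al.*, 2018].

**Online learning.** We use three known devices: predicted gradients [Rakhlin and Sridharan, 2013], negative regret terms from a logarithmic barrier [Agarwal *et al.*, 2017], and gradient sampling at a random point of a segment [Cutkosky *et al.*, 2023].

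## 3 Preliminaries

Products, quotients, powers, inequalities, $\wedge$, $\vee$ and $(\cdot)_+$ act coordinatewise on vectors. Norms are Euclidean, and $C$ denotes an absolute constant that may change between occurrences.

**Definition 1.** Let $\mathcal X=\prod_{i=1}^d[0,\bar c_i]$. A continuously differentiable $F:\mathcal X\to\mathbb R_+$ is *monotone DR-submodular* if $\nabla F(x)\ge\nabla F(x')\ge0$ whenever $x\le x'$.

Such functions are concave along nonnegative directions. Hence

$$f(y)\le f(x\vee y)\le f(x)+\langle\nabla f(x),\,y-x\wedge y\rangle.\tag{2}$$

We write $x^*$ for a maximizer in Eq. (1). The following conditions are those of [Gao *et al.*, 2021] with smoothness removed.

**Assumption 1.** The network supports a symmetric doubly stochastic matrix $W$ with $\|W-\frac1K\mathbf 1\mathbf 1^T\|_2\le1-\rho$, where $\rho\in(0,1]$.

**Assumption 2.** $\Omega\subseteq\mathcal X$ is compact and convex, and $\|x\|\le R$ on $\Omega$.

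**Assumption 3.** $\|\nabla f^{(k)}(x)\|\le G$ for all $k$ and $x\in\mathcal X$.

**Assumption 4.** At any $x\in\mathcal X$, worker $k$ can draw independent unbiased estimates of $\nabla f^{(k)}(x)$ with variance at most $\sigma^2$.

The network has diameter $O(\rho^{-1/2}\log 2K)$ [Chung *et al.*, 1994]. Indeed, a normalized Chebyshev polynomial of degree $n$ in $W$ is within $2(1+\sqrt{2\rho})^{-n}$ of $\frac1K\mathbf 1\mathbf 1^T$, and all its entries are positive once this is below $1/K$. In that many rounds, the workers can build a breadth-first tree, or average a vector exactly over it.

To *estimate a vector from $n$ samples* means that each worker averages $\lceil n/K\rceil$ fresh samples and the results are averaged over the tree. The root also broadcasts any common random choices. All workers therefore hold the same state.

## 4 Decentralized Priced Continuous Greedy Method

### 4.1 The Method and Its Complexity

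Put $M=\sqrt{G^2+\sigma^2}$ and rescale so that $M=R=1$. Take $\epsilon$ below a sufficiently small absolute constant, and set

$$m=\lceil2\log_2(1/\epsilon)\rceil,\quad \nu=2^{-m},\quad \delta=\sqrt\epsilon\,m^{-11},\quad T=\lceil m/\delta\rceil,$$
$$\ell=\lceil\delta^{-2/3}\rceil,\quad\Lambda=m^5,\quad\eta=m^{-12},\quad\lambda=m^{14}\delta^2 .$$

**Directions.** Estimate $\nabla f(0)$ from $\epsilon^{-2}$ samples, and let $g$ be the projection of the result onto the nonnegative part of the unit ball. Put $c=\bar c\wedge(g/\nu)$ and $\underline v=\nu^2c$. Coordinates with $c_i=0$ are fixed at zero and omitted. The method moves along directions in

$$V=\{v:\ \underline v\le v\le c,\ \ v\le x+\underline v\text{ for some }x\in\Omega\}.$$

This set is compact and convex, $\|\underline v\|\le\nu$, and $\|v\|\le2$ on $V$. Let $v^\circ$ maximize $\langle g^2,\log v\rangle$ over $V$.

Let $\mu$ be the law with density $ms^{m-1}$ on $[0,1]$. The method builds its solution in phases, shrinking each phase's increment by a random factor $s\sim\mu$.

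**Algorithm 1: DePCG**

1. Set $p=0$, $\tau=0$ and $v=v^\circ$.
2. Repeat $m^6$ times:
   - Obtain $(x,t,v)$ from Algorithm 2 with input $(p,\ (1-\tau)/m^3,\ v)$.
   - Draw $s\sim\mu$. If $s<1/2$, abort and return any point of $\Omega$.
   - Set $p\leftarrow p+sx$ and $\tau\leftarrow\tau+st$.
3. Return a point $\hat x\in\Omega$ with $\hat x\ge p-\underline v$.

**Gradients in a phase.** A phase with input $(p,b,v_0)$ uses times $t_j=b(1+\delta)^{j-T}$ and step lengths $h_j=t_j-t_{j-1}=\delta t_{j-1}$. Define

$$\Gamma(t,z)=\mathbb E_{s\sim\mu}\big[se^{st}\nabla f(p+sz)\big],\qquad\gamma(z)=\Gamma(0,z).$$

The phase builds an increasing, piecewise linear path $z(t)$ with $z(t_j)=z_j$. Put

$$\bar\Gamma_j=\int_{t_{j-1}}^{t_j}\Gamma(t,z(t))\,dt,\qquad P_j=h_j\Gamma(t_j,z_{j-1})-\bar\Gamma_j,\qquad q_j=h_j\Gamma(t_j,z_{j-1})-P_{j-1},$$

with $P_0=0$. Thus $q_j$ predicts $\bar\Gamma_j$ and corrects the previous prediction error. Its three terms are determined before step $j$. Each has an unbiased estimate obtained by drawing $s$, a uniform time if needed, and one stochastic gradient.

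**Prices.** To keep the direction $v_j$ stable, we charge a price for each coordinate. Define

$$x_j=x_{j-1}+h_jv_j,\qquad\beta_j=h_jv_j/x_j,\qquad B_j=B_{j-1}+h_j/x_j,$$
$$U_j(\alpha)=\big(1\wedge(\delta+\delta B_{j-1}\alpha)\big)^{1/3},\qquad u_j=U_j(v_j),\qquad\omega_j=\omega_{j-1}\vee\Lambda h_ju_jv_j,$$
$$\kappa_j=m^3h_ju_j\Big(\delta+\beta_j+1-\frac{\omega_{j-1}}{\omega_j}\Big),\qquad \Pi_j(v)=h_j\int_{\underline v}^{v\vee\underline v}\frac{U_j(\alpha)}\alpha\,d\alpha+\sum_{n\le j}\kappa_n\Big(1\wedge\frac v{v_n}\Big),$$
$$\pi_j=\Pi_j(v_j),\qquad\theta_j=a_j(\pi_j-\pi_{j-1})-r_j\pi_{j-1}.$$

The price $\pi_j$ is high on coordinates that have grown quickly. The weight $a_j$ tracks the gradient, and $r_j\pi_{j-1}$ refunds past charges when that weight falls slowly. We choose $v_j\in V$ so that

$$\big\langle\hat q_j-\epsilon(v_j-v_{j-1})+\lambda g^2h_j/x_j-\theta_j,\ v-v_j\big\rangle\le0\qquad\text{for all }v\in V,\tag{3}$$

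where $\hat q_j$ estimates $q_j$. Each coordinate of the first vector is a continuous, strictly decreasing function of the same coordinate of $v_j$. So Eq. (3) is the optimality condition for maximizing a separable concave function over $V$, and it has a unique solution.

**Algorithm 2: One phase, with input $(p,b,v_0)$**

Set $x_0=z_0=t_0v^\circ$, $B_0=1/v^\circ$, $a_0=g$ and $w_0=\omega_0=\pi_0=0$. Group the steps into consecutive *blocks* of $\ell$ steps. For $j=1,\dots,T$:

1. If $j$ opens a block, form an estimate $\hat\gamma$ of $\gamma(z_{j-1})$ from $\sqrt\delta\,\epsilon^{-2}$ samples and set $a_j=a_{j-1}\wedge\hat\gamma_+$. Otherwise set $a_j=a_{j-1}$.
2. Set $r_j=(a_{j-1}-a_j)\wedge\eta a_j$.
3. Form $\hat q_j$ by estimating each term of $q_j$ from $h_j\epsilon^{-2}$ samples.
4. Solve Eq. (3) for $v_j$.
5. Set $w_j=(w_{j-1}+m^{-4}h_jv_j)\wedge\omega_j$ and $z_j=x_j+w_j$.
6. Leave the loop with probability $\chi_j=mh_j/b$.

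Return $(x_J,t_J,v_J)$, where $J$ is the last step executed.

The query path $z$ runs ahead of the actual increment $x$ by $w$. This lead will pay for the refunds.

By convexity, $x_J\in t_JV$ and $p\in\tau V$. Since $\tau\le1$, the output $\hat x$ exists. Also $p\le\tau c$ and $z(t)\le2bc\le(1-\tau)c$, so every query lies in $\mathcal X$.

**Theorem 1.** *Under Assumptions 1–4, let $0<\epsilon\le MR/2$ and*

$$H=\sqrt{MR/\epsilon}\ \log^{18}(MR/\epsilon).$$

*Run Algorithm 1 on the rescaled problem, with accuracy parameter a sufficiently small constant multiple of $\epsilon/(MR)$. Every worker obtains the same $\hat x\in\Omega$, and*

$$\mathbb Ef(\hat x)\ge(1-1/e)f(x^*)-\epsilon.\tag{4}$$

*The method uses $O(H\rho^{-1/2}\log2K)$ communication rounds, with $O(1)$ vectors per message. Each worker draws $O\big(M^2R^2/(K\epsilon^2)+H\big)$ stochastic gradients.*

**Remark 1.** Theorem 1 halves the communication exponent of [Gao *et al.*, 2021] under weaker assumptions. It also improves their dependence on the spectral gap from $\rho^{-2}$ to $\rho^{-1/2}\log 2K$. The number of samples per worker is always $O(M^2R^2/\epsilon^2)$.

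**Remark 2.** DePCG is not projection-free. Its local step is a concave program over $V$ rather than a linear program. Solving it takes no samples and no communication.

### 4.2 A Matching Lower Bound

For the lower bound, workers may query exact values and gradients of their own functions, and messages are unrestricted. The output in $\Omega$ may depend on the final states of all workers.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\epsilon\le c_0GR$, and let the network be a path on $K$ workers, with $K$ divisible by $3$. Suppose a randomized method makes at most $Q$ oracle calls and satisfies Eq. (4) on every instance obeying Assumptions 2–3, in every dimension. Then on some instance it uses at least*

$$\frac K3\left(\frac{c_0\sqrt{GR/\epsilon}}{\log^{3/2}(QGR/\epsilon)}-2\right)$$

*communication rounds.*

**Remark 3.** A path with edge weights $1/3$ has $\rho=\Theta(K^{-2})$. For $\sigma=O(G)$ and polynomially many oracle calls, the optimal communication complexity is therefore $\tilde\Theta(\sqrt{GR/(\rho\epsilon)})$.

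## 5 Main Proof

### 5.1 Proof of Theorem 1

We use the normalization of Section 4.1 and prove an error bound of $C\epsilon$. We ignore aborts until the end. Because $\epsilon$ is small, any fixed power of $m$ is dominated by any fixed positive power of $1/\delta$. We will also use

$$t_0\le\nu b,\qquad h_j\le\delta b,\qquad(1+\delta)^{2\ell}\le2,\qquad z_j-z_{j-1}\le2h_jv_j .$$

Our comparator is $y=(x^*+\underline v)\wedge c\in V$. If $x_i^*>y_i$, then $g_i<\nu x_i^*$. So Eq. (2) gives

$$f(x^*)-f(y)\le\nu+\|g-\nabla f(0)\|,\tag{5}$$

whose expectation is at most $2\epsilon$.

Fix a phase and condition on its input and the earlier history. Sums over $j$ run from $1$ to $J$. Write $\gamma_j=\gamma(z_j)$ and set $v_{J+1}=y$. Define

$$\Phi(z)=\mathbb E_sf(p+sz),\qquad\Psi(t,z)=\mathbb E_s\,e^{st}\big(f(p+sz)-f(y)\big),$$
$$S(z)=\mathbb E_s\,s\big[f(p+sz)-f(y)+\langle\nabla f(p+sz),y\rangle\big].$$

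Then $\nabla\Phi=\gamma$ and $\nabla_z\Psi=\Gamma$. The bracket in $S$ is nonnegative by Eq. (2), so $\partial_t\Psi+\langle\Gamma,y\rangle\ge S\ge0$. Put $\mathcal S=\int_{t_0}^{t_J}S(z(t))\,dt$. Integrating along the path gives

$$\Psi(t_J,z_J)-\Psi(t_0,z_0)\ge\mathcal S-\sum\langle\bar\Gamma_j,y-v_j\rangle+\sum\langle\gamma_j,w_j-w_{j-1}\rangle .$$

Substitute $\bar\Gamma_j=q_j-P_j+P_{j-1}$, sum by parts, and apply Eq. (3) with $v=y$. This yields

$$\Psi(t_0,z_0)-\Psi(t_J,x_J)\le T_1+T_2+T_3+T_4-\mathcal R-\mathcal S,\tag{6}$$

where

$$\begin{aligned}
T_1&=\textstyle\sum\langle q_j-\hat q_j+\epsilon(v_j-v_{j-1})-\lambda g^2h_j/x_j,\ y-v_j\rangle,\\
T_2&=\textstyle\sum\langle P_j,v_j-v_{j+1}\rangle,\\
T_3&=\textstyle\sum\langle r_j\pi_{j-1},v_j\rangle+\Psi(t_J,z_J)-\Psi(t_J,x_J)-\sum\langle\gamma_j,w_j-w_{j-1}\rangle,\\
T_4&=\textstyle\sum\langle\theta_j,y\rangle,\\
\mathcal R&=\textstyle\sum\langle a_j(\pi_j-\pi_{j-1}),v_j\rangle .
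\end{aligned}$$

The revenue $\mathcal R$ will cover the prediction error $T_2$ and the net refund cost $T_3$. The slack $\mathcal S$, together with the barrier term in $T_1$, will cover the comparator's charges $T_4$.

#### Two structural lemmas

The first lemma takes the place of smoothness.

**Lemma 1.** *(a) For $0<\alpha\le1$, $\gamma(\alpha z)\le\alpha^{-(m+1)}\gamma(z)$.*

*(b) Let $0<z\le z'$, $\varrho=1-z/z'$ and $\psi=1-\gamma(z')/\gamma(z)$, with $\psi_i=0$ if $\gamma_i(z)=0$. Then*

$$\langle\gamma(z)z',\psi^{8/3}\rangle\le2(m+1)^{8/3}\langle\gamma(z)z',\varrho^{8/3}\rangle.$$

*Proof.* A change of variables gives $\gamma(\alpha z)=\alpha^{-(m+1)}\int_0^\alpha ms^m\nabla f(p+sz)\,ds$, which proves (a).

Part (b) is an interpolation argument in the style of Marcinkiewicz. Integration by parts gives $\langle\gamma(z),z\rangle=m(f(p+z)-\Phi(z))$. For $\tilde z\ge z$, monotonicity of $f$ and concavity of $\Phi$ along $\tilde z-z$ then give

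$$\langle\gamma(z)-\gamma(\tilde z),\tilde z\rangle\le(m+1)\langle\gamma(z),\tilde z-z\rangle.$$

For $0<\alpha\le1/(m+1)$, take $\tilde z=z\vee(1-\alpha)z'$. Then $\tilde z-z=z'(\varrho-\alpha)_+$ and $\tilde z\ge z'/2$. By (a), $\gamma(z')\ge(1-(m+1)\alpha)\gamma(\tilde z)$, so $\gamma(z)-\gamma(\tilde z)\ge\gamma(z)(\psi-(m+1)\alpha)_+$. Therefore

$$\Big\langle\gamma(z)z',\Big(\frac{\psi}{m+1}-\alpha\Big)_+\Big\rangle\le2\langle\gamma(z)z',(\varrho-\alpha)_+\rangle .$$

For larger $\alpha$ the left side vanishes. Multiply by $\alpha^{2/3}$ and integrate over $\alpha>0$. ∎

The second lemma shows that there is slack when the path overlaps $y$, and also when a cheap increment would lower the gradient on $y$.

**Lemma 2.** *(a) $S(z)\ge\frac12\langle\gamma(z),z\wedge y\rangle-\nu$.*

*(b) If $\tilde z\ge z$, then $S(z)\ge\langle\gamma(z)-\gamma(\tilde z),y\rangle-(\Phi(\tilde z)-\Phi(z))$.*

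*Proof.* By Eq. (2), the bracket in $S$ is at least $s\langle\nabla f(p+sz),z\wedge y\rangle$. This inner product is at most $2$, and $\mu([0,1/2))=\nu$, which gives (a). For (b), expand $S(z)-S(\tilde z)$ and use $S(\tilde z)\ge0$, $s\le1$ and monotonicity of $f$. ∎

#### Estimation errors and notation

Let $\zeta$ be the coordinatewise maximum of $|g-\nabla f(0)|$ and the absolute errors of the estimates $\hat\gamma$ in this phase. The vector $\gamma$ is at most $\nabla f(0)$ and decreases along the path. So if the block containing step $j$ starts at the point $z'$, then

$$|a_j-\gamma(z')|\le\zeta,\qquad\text{and in particular}\qquad a_j\ge\gamma_{j-1}-\zeta.\tag{7}$$

Since $x_j$ increases, $B_j\ge t_j/x_j$. It follows that

$$u_j^3\ge\delta\vee\beta_j.\tag{8}$$

We use the abbreviations

$$\phi_j=h_ju_jv_j(\delta+\beta_j),\qquad D_j=\frac{h_ju_j}{2v_j}(v_j-v_{j+1})_+^2,$$
$$\mathcal F=\sum\langle\gamma_{j-1},\phi_j\rangle,\qquad\mathcal D=\sum\langle\gamma_{j-1},D_j\rangle,\qquad\mathcal W=\sum\langle a_j,\omega_j-\omega_{j-1}\rangle,$$
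$$\mathcal Q=\sum\|v_j-v_{j-1}\|^2,\qquad\mathcal N=\Lambda\delta\sqrt T\|\zeta\|+\delta^2T\|\zeta\|^2/\epsilon .$$

The coordinatewise maximum $\bar v$ of $v_1,\dots,v_J$ satisfies $\|\bar v\|\le2\sqrt T$.

#### Bounding the terms of Eq. (6)

**Lemma 3.** *We have $\sum(\delta+\beta_j)\le Cm$ and $0\le\pi_j\le\Lambda h_ju_j$. Moreover,*

$$\mathcal R\ge\mathcal D+\tfrac12m^3\mathcal F+\tfrac12m^{-2}\mathcal W-\tfrac\epsilon4\mathcal Q-C\mathcal N.$$

*Proof.* Fix a coordinate. The ratios $c/\underline v$, $x_J/x_0$ and $\omega_J/\omega_1$ are at most $e^{Cm}$. Since $\beta_j=1-x_{j-1}/x_j$ and $1-1/\alpha\le\log\alpha$,

$$\sum\big(\delta+\beta_j+1-\omega_{j-1}/\omega_j\big)\le Cm.$$

The function $U_j(\alpha)$ is nondecreasing in $j$ and $\alpha$, while $U_j(\alpha)/\alpha$ is nonincreasing in $\alpha$. Thus $u_n(1\wedge v_j/v_n)\le u_j$ for $n\le j$. This gives $\pi_j\le Cm^4h_ju_j\le\Lambda h_ju_j$.

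Let $\mathcal K_j(v)=\int_0^v\Pi_j$ and $\mathcal K_0=0$. The function $\Pi_j$ is nondecreasing, with slope at least $h_ju_j/v_j$ on $[\underline v,v_j]$. Hence, for $v'\in\{0,v_{j+1}\}$,

$$\pi_j(v_j-v')\ge\mathcal K_j(v_j)-\mathcal K_j(v')+D_j.$$

Also $(\mathcal K_j-\mathcal K_{j-1})(v_j)\ge\kappa_jv_j/2$. For $n\le J$, sum with $v'=v_{j+1}$ when $j<n$ and $v'=0$ when $j=n$:

$$\sum_{j\le n}(\pi_j-\pi_{j-1})v_j\ge\sum_{j\le n}\big(\tfrac12\kappa_jv_j+D_j\big).$$

This holds for every prefix, so it remains true after weighting by the nonnegative, nonincreasing $a_j$.

Now use $\kappa_jv_j=m^3\phi_j+m^{-2}(\omega_j-\omega_{j-1})$ and sum over coordinates. By Eq. (7), replacing $a_j$ by $\gamma_{j-1}$ in front of $\phi_j$ and $D_j$ loses at most

$$\Big\langle\zeta,\sum(m^3\phi_j+D_j)\Big\rangle\le\Lambda\delta\langle\zeta,\bar v\rangle+\delta\|\zeta\|\big(2+\sqrt{T\mathcal Q}\big)\le\tfrac\epsilon4\mathcal Q+C\mathcal N.\qquad∎$$

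**Lemma 4.** $T_2\le\mathcal D+Cm^{8/3}\mathcal F$.

*Proof.* Let $\psi_j=1-\gamma_j/\gamma_{j-1}$, with the convention of Lemma 1. Changing first the time and then the point in $\Gamma$ gives $0\le P_j\le2h_j\gamma_{j-1}(\delta+\psi_j)$. By Young's inequality,

$$P_j(v_j-v_{j+1})\le\gamma_{j-1}D_j+4\gamma_{j-1}h_jv_j(\delta^2+\psi_j^2)/u_j.$$

Eq. (8) gives $h_jv_j\delta^2/u_j\le\phi_j$ and $x_j\beta_j^{8/3}\le\phi_j$. It also gives

$$h_jv_j\psi_j^2/u_j\le x_j\beta_j^{2/3}\psi_j^2\le x_j\beta_j^{8/3}+z_j\psi_j^{8/3}.$$

Apply Lemma 1(b) to $z_{j-1}\le z_j$. Here $z_j\varrho^{8/3}\le2^{8/3}x_j\beta_j^{8/3}$, so $\langle\gamma_{j-1},z_j\psi_j^{8/3}\rangle\le Cm^{8/3}\langle\gamma_{j-1},\phi_j\rangle$. Summing over $j$ proves the claim. ∎

**Lemma 5.** $T_3\le Cm^{-3}\mathcal W+C\mathcal N$.

*Proof.* Write $\Delta w_j=w_j-w_{j-1}\ge0$. Lemma 3 gives $\pi_{j-1}v_j\le\omega_j$, as one sees by treating $v_j\le v_{j-1}$ and $v_j>v_{j-1}$ separately. It also gives $\pi_{j-1}v_j\le\Lambda h_jv_j$. In each coordinate, either $w_j=\omega_j$ or $\Delta w_j=m^{-4}h_jv_j$. Since $r_j\le\eta a_j$,

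$$r_j\pi_{j-1}v_j\le r_jw_j+m^{-3}a_j\Delta w_j.$$

Next, $\sum_jr_jw_j=\sum_j\Delta w_j\sum_{n=j}^Jr_n$. The vector $r_n$ vanishes unless $n$ opens a block. Let $n_1$ be the first such step after $j$. If $n_1\le J$, Eq. (7) gives

$$\sum_{n=j}^Jr_n\le r_j+r_{n_1}+a_{n_1}-a_J\le2\eta a_j+\gamma_j-\gamma_J+2\zeta .$$

If $n_1>J$, the sum equals $r_j$ and the final bound still holds.

Since $w_J\le m^{-4}x_J$ and $b\le m^{-3}$, concavity along $w_J$ and Lemma 1(a) give

$$\Psi(t_J,z_J)-\Psi(t_J,x_J)\le e^b\langle\gamma(x_J),w_J\rangle\le(1+Cm^{-3})\langle\gamma_J,w_J\rangle .$$

Add these bounds and use $\gamma_J\le a_j+\zeta$. The leading terms cancel, leaving

$$T_3\le Cm^{-3}\sum\langle a_j,\Delta w_j\rangle+C\langle\zeta,w_J\rangle.$$

The sum is at most $\mathcal W$, because $w_j\le\omega_j$ and $a_j$ is nonincreasing. Finally, $w_J\le\Lambda\delta\bar v$. ∎

**Lemma 6.** $\mathbb ET_4\le\mathbb E\big[\mathcal S+\mathcal F+\lambda\langle g^2y,B_J\rangle+C\mathcal N\big]+C(\lambda+\nu)$.

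*Proof.* Put $a_{J+1}=g\wedge\gamma_J$, which is at least $\gamma_J-\zeta$. Summation by parts and the definition of $r_j$ give

$$\sum\theta_j\le\sum\big(a_j-(1+\eta)a_{j+1}\big)_+\pi_j+2(g\wedge\gamma_J)\pi_J.\tag{9}$$

We bound the inner product of each part with $y$.

*Charges that were not refunded.* Only the last executed step $j$ of each block contributes to the sum on the right. If that block starts at $z'$, Eq. (7) bounds its contribution by

$$\Lambda h_j\big\langle(\gamma(z')-(1+\eta)\gamma_j)_++3\zeta,\ y\big\rangle .$$

There are at most $\sqrt T$ blocks, so the $\zeta$ terms total at most $C\mathcal N$. In the first block $h_j\le2\delta\nu$, so the remaining term is at most $\nu$.

For a later block, fix a time $t$ in the preceding block and put $\beta_*=\eta/(16m\ell)$. Starting from $z(t)$, replay the path through step $j$, but in step $n$ move only the coordinates with $\beta_n\ge\beta_*$. Call the resulting points $\tilde z_n$.

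There are at most $2\ell$ replayed steps, and each omits at most $2\beta_*z_n$. So $\tilde z_n\ge(1-\frac\eta{4m})z_n$, and Lemma 1(a) gives $\gamma(\tilde z_n)\le(1+\eta)\gamma_n$. By Eq. (8), the increment retained in step $n$ is at most $2\beta_*^{-4/3}\phi_n$. Concavity along these increments and Lemma 2(b) now give

$$\big\langle(\gamma(z')-(1+\eta)\gamma_j)_+,y\big\rangle\le S(z(t))+4\beta_*^{-4/3}\sum_n\langle\gamma_{n-1},\phi_n\rangle,$$

where $n$ ranges over the executed steps of the two blocks.

Average over $t$ in the preceding block, whose duration is at least $\ell h_j/2$. Multiply by $\Lambda h_j$ and sum over blocks. The result is at most

$$\frac{2\Lambda}\ell\mathcal S+8\Lambda\delta\beta_*^{-4/3}\mathcal F\le\tfrac12\mathcal S+\mathcal F,$$

because $\delta\ell^{4/3}=O(\delta^{1/9})$.

*The terminal charge.* The probability that the stopping coin never succeeds is at most $e^{-m(1-\nu)}\le\nu$, and the terminal charge is at most $1$. Put $A=2m\Lambda\delta$. Since $\chi_j\le m\delta$,

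$$\mathbb E\langle2(g\wedge\gamma_J)\pi_J,y\rangle\le\nu+\mathbb E\sum\langle Z_j,\mathbf 1\rangle,\qquad Z_j=Ah_j(g\wedge\gamma_j)u_jy .$$

We claim that, in every coordinate,

$$Z_j\le\tfrac18h_j\gamma_j(x_j\wedge y)+A^2h_jy^2+A^2g^2yB_j(\delta+\beta_j).\tag{10}$$

If $x_j\ge y$, this follows from $A\le1/8$. Otherwise, $B_j\ge t_j/x_j$ gives $u_j^3\le\delta B_jx_j(\delta+\beta_j)/h_j$. Thus

$$Z_j^3\le A^3\delta\,(h_j\gamma_jx_j)\,(h_jy^2)\,\big(g^2yB_j(\delta+\beta_j)\big).$$

As $\delta\le A/8$, this is at most the product of the three terms on the right of Eq. (10), which proves the claim.

During step $j$ we have $\gamma(z(t))\ge\gamma_j$ and $z(t)\ge\frac{t-t_{j-1}}{h_j}x_j$. Lemma 2(a) therefore gives $\mathcal S\ge\frac14\sum h_j\langle\gamma_j,x_j\wedge y\rangle-\nu$. Summing Eq. (10) yields

$$\sum\langle Z_j,\mathbf 1\rangle\le\tfrac12(\mathcal S+\nu)+4A^2+CmA^2\langle g^2y,B_J\rangle.$$

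Since $CmA^2\le\lambda$, adding the two parts of Eq. (9) proves the lemma. ∎

#### Completing the proof

It remains to bound $T_1$. Given the history before step $j$, the error $q_j-\hat q_j$ has mean zero and second moment at most $Ch_j\epsilon^2$. The event $\{J\ge j\}$ is determined by that history. We use

$$\langle q_j-\hat q_j,y-v_j\rangle\le\langle q_j-\hat q_j,y-v_{j-1}\rangle+\tfrac1\epsilon\|q_j-\hat q_j\|^2+\tfrac\epsilon4\|v_j-v_{j-1}\|^2$$

and the identity

$$2\langle v_j-v_{j-1},y-v_j\rangle=\|y-v_{j-1}\|^2-\|y-v_j\|^2-\|v_j-v_{j-1}\|^2.$$

The barrier terms sum to $-\lambda\langle g^2y,B_J-B_0\rangle+\lambda\langle g^2,\sum\beta_j\rangle$. Optimality of $v^\circ$ gives $\langle g^2y,B_0\rangle\le\|g\|^2\le1$. Hence

$$\mathbb ET_1\le\mathbb E\Big[\tfrac\epsilon2\big(\|y-v_0\|^2-\|y-v_J\|^2\big)-\tfrac\epsilon4\mathcal Q+C\epsilon t_J-\lambda\langle g^2y,B_J\rangle\Big]+Cm\lambda .$$

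Insert this and Lemmas 3–6 into Eq. (6). The terms in $\mathcal S,\mathcal D,\mathcal Q$ and $B_J$ cancel, and $\mathcal F,\mathcal W$ have nonpositive coefficients. Since $\Psi(t_0,z_0)\ge f(p)-f(y)-C\nu$,

$$\mathbb E\Psi(t_J,x_J)\ge f(p)-f(y)-\mathbb E\Big[\tfrac\epsilon2\big(\|y-v_0\|^2-\|y-v_J\|^2\big)+C\epsilon t_J+C\mathcal N\Big]-C(m\lambda+\nu).\tag{11}$$

*Summing over phases.* Given the phase's output, the expected new value of $e^\tau(f(p)-f(y))$ is $e^\tau\Psi(t_J,x_J)$. Multiply Eq. (11) by $e^\tau$, take total expectations, and sum over the $m^6$ phases. The errors are bounded as follows.

- The squared distances contribute $O(\epsilon)$ by summation by parts, since $e^\tau$ increases within $[1,e]$ and each phase inherits the last direction of the previous one.
- The expected sum of the $t_J$ is at most $2$, since $\sum st_J\le1$ and $\mathbb Es\ge1/2$.
- We have $\mathbb E\|\zeta\|^2\le\epsilon^2(1+\lceil T/\ell\rceil/\sqrt\delta)\le Cm\delta^{-5/6}\epsilon^2$. So $\mathbb E\mathcal N\le Cm^6\delta^{1/12}\epsilon\le\epsilon m^{-6}$.
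- We have $m\lambda+\nu\le2\epsilon m^{-6}$.

At termination, therefore, $\mathbb E[e^\tau(f(p)-f(y))]\ge-\mathbb Ef(y)-C\epsilon$.

A phase reaches time $b/(2m)$ with probability at least $1/2$. It thus multiplies $\mathbb E(1-\tau)$ by at most $1-m^{-4}/8$, and at termination $\mathbb E(1-\tau)\le e^{-m^2/8}\le\epsilon$. Since $|f(p)-f(y)|\le4$, we obtain

$$\mathbb Ef(p)\ge(1-1/e)\mathbb Ef(y)-C\epsilon.$$

Eq. (2) gives $f(\hat x)\ge f(p)-\nu$. An abort has probability at most $m^6\nu$ and changes the output value by at most $2$. Together with Eq. (5), this proves Eq. (4).

*Cost.* There are at most $m^6T=O(m^{18}/\sqrt\epsilon)$ steps, each using $O(1)$ network averages. The abort rule ensures that the $t_J$ sum to at most $3$. Before rounding of batch sizes, $g$ and the $\hat q_j$ therefore use $O(\epsilon^{-2})$ samples across the network. The weights use $m^6\lceil T/\ell\rceil\sqrt\delta\,\epsilon^{-2}\le\epsilon^{-2}$ samples. Rounding adds $O(1)$ samples per worker per step. Undoing the rescaling proves Theorem 1. ∎

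### 5.2 Proof of Theorem 2

Notation in this subsection is independent of Section 5.1. Write $x(A)=\sum_{i\in A}x_i$. For a positive integer $n$, put

$$U=2\log(1000n),\qquad N=\lceil1000n(U+2)\rceil,\qquad l=\lceil\log_2(10^4(Q+1)n^2N^5)\rceil .$$

**The constraint.** Take a binary tree of depth $n$. Give each nonroot node $w$ a set $S_w\subset[d]$ of density $1/(nN)$, so that these sets are mutually independent under the uniform measure on $[d]$. A product construction does this for arbitrarily large $d$.

Let $\mathcal X=[0,2N^2/d]^d$. For a leaf $w$, let $\Omega_w$ consist of the $x\in\mathcal X$ with $x([d])=1$ and $x(S_{w'})\ge1/n$ for each nonroot node $w'$ on the path to $w$. Let $\Omega$ be the convex hull of all the $\Omega_w$. Its radius is at most $N\sqrt{2/d}$.

**The functions.** Choose a uniformly random leaf $w^*$. Let $A_b$ be the set attached to the sibling of its depth-$b$ ancestor. Independently, put each coordinate in $Y_0$ with probability $1/N$, and let $Y=Y_0\setminus\bigcup_bA_b$.

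Divide the depths, and hence the bits of $w^*$, into consecutive groups of size $l$, the last possibly shorter. The first $K/3$ workers own the odd groups, the last $K/3$ own the even groups, and the others own none. A worker's *cells* are the sets $C_b=A_b\setminus\bigcup_{b'<b}A_{b'}$, where $b$ and $b'$ range over the depths it owns. On $\mathbb R_+^d$, define for that worker

$$u=x([d])-\sum_b\Big(x(C_b)-\frac{U+2}{nN}\Big)_+,\qquad\varsigma=\Big(x(Y)-\frac{U+2}N\Big)_+,$$
$$\varphi(x)=\min\big\{1-e^{-(u-\varsigma)}(1-\varsigma),\ 1-e^{-U/2}\big\}.$$

The set $Y$ is disjoint from the cells, so both $u-\varsigma$ and $\varsigma$ are nondecreasing. The region where the minimum equals its second argument is therefore upward closed. It contains $\{u\ge U/2\}$ and $\{\varsigma\ge1\}$. Outside it, the right partial derivatives are $e^{-(u-\varsigma)}$ on $Y$ and $e^{-(u-\varsigma)}(1-\varsigma)\,\partial_i^+u$ elsewhere. They lie in $[0,1]$ and are nonincreasing in $x$.

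Let $f^{(k)}(x)=\mathbb E\varphi(x+\xi)$, where $\xi$ has a smooth density compactly supported in $\{\xi>0:\xi([d])<1/(nN)\}$. These functions satisfy Definition 1 with $G=\sqrt d$. Thus we may take $GR=\sqrt2N$.

**The gap.** For each node on the path to $w^*$, consider the part of its set that lies in $Y$ and in no other set on that path. Its expected density is at least $0.9/(nN^2)$. With probability tending to one as $d\to\infty$, all $n$ parts have density at least $1/(2nN^2)$. Spreading mass $1/n$ uniformly on each then gives a feasible point, so

$$f(x^*)\ge1-\frac1{1000n}.\tag{12}$$

Now suppose that $x\in\Omega$ satisfies

$$x(S_{w^*})<2/(nN),\qquad x(Y_0)<2/N.\tag{13}$$

Write $x$ as a mixture of points of the $\Omega_w$. The weight of $w^*$ is at most $1/2$, and every other leaf's path passes through one of the siblings. So $x(\bigcup_bA_b)\ge1/(2n)$. The workers at one end of the network therefore have cell mass at least $1/(4n)$, which gives them $u\le1-1/(5n)$. All workers have $u\le1$ and $\varsigma=0$. Smoothing adds at most $1/(nN)$, so

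$$f(x)\le1-\frac1e-\frac1{42n}.\tag{14}$$

**A simulated run.** Fix the method's random bits. Stage $i$ consists of the oracle calls made after at least $(i-1)K/3$ and fewer than $iK/3$ rounds. Answer these calls with simplified functions that keep only the cells in groups $1,\dots,i$ and have $Y=\emptyset$.

This run is independent of $Y_0$. Through stage $i$, it depends only on the first $i$ groups of bits. The end of the network that does not own group $i$ depends only on the first $i-1$ groups, because the two ends are more than $K/3$ edges apart. So for each call there is an $i'$ with two properties: the query $x$ and the kept cells depend only on the first $i'$ groups, and the caller's omitted cells lie in groups $i'+2$ or later.

Let $A$ be the complement of the caller's kept cells. Call a node $w$ *heavy* if $x(S_w\cap A)\ge(x(A)+1)/(nN)$. The centered indicators of the $S_w$ are orthogonal, with variance at most $1/(nN)$. The function $i\mapsto d\,x_i\mathbf 1_A(i)$ is bounded by $2N^2$. By Bessel's inequality, at most $4nN^5$ nodes are heavy.

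The node of an omitted cell agrees with $w^*$ on all $l$ bits of group $i'+1$. Hence the probability that some such node is heavy is at most $4nN^52^{-l}$. By Chebyshev's inequality, the event $x(Y_0\cap A)\ge(x(A)+1)/N$ has probability at most $4N^5/d$.

If neither event occurs, the true and simulated answers agree:

- If $x(A)\le U$, the omitted cells and $Y$ stay below their thresholds at every smoothing point $x+\xi$.
- If $x(A)>U$, both functions have $u\ge x(A)-(x(A)+1)/N\ge U/2$, so both equal $1-e^{-U/2}$ at those points.

Suppose the method always uses fewer than $(\lfloor n/l\rfloor-1)K/3$ rounds. Its simulated output is then independent of a full group of bits. The same two estimates, with $A=[d]$, bound the probability that this output violates Eq. (13).

For large $d$, a union bound shows that, with probability at least $1-1/(500n)$, the true and simulated runs coincide and Eqs. (12)–(14) hold. Since $0\le f\le1$,

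$$\mathbb E\big[(1-1/e)f(x^*)-f(\hat x)\big]>\frac1{60n}.$$

Averaging over the random bits shows that some fixed instance has such an error.

Finally, choose the largest $n$ with $60\sqrt2\,nN\le GR/\epsilon$ and rescale to the given $G$ and $R$. Then $n=\Theta\big(\sqrt{(GR/\epsilon)/\log(GR/\epsilon)}\big)$ and $l=O(\log(QGR/\epsilon))$, which proves Theorem 2. ∎

## 6 Conclusions

With bounded gradients and variance, decentralized monotone DR-submodular maximization to additive error $\epsilon$ at ratio $1-1/e$ takes $\tilde\Theta(1/\sqrt{\rho\epsilon})$ communication rounds. The upper bound needs no smoothness, does not depend on the dimension, and retains $O(1/\epsilon^2)$ sample complexity. The results are theoretical: the constants and logarithmic factors are large, and we report no experiments. It remains open whether a simple method using one linear optimization per step can attain the same rate.

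## References

[Agarwal *et al.*, 2017] A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. In *COLT*, 2017.

[Arjevani and Shamir, 2015] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NeurIPS*, 2015.

[Bian *et al.*, 2017] A. Bian, B. Mirzasoleiman, J. Buhmann, and A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. In *AISTATS*, 2017.

[Calinescu *et al.*, 2011] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[Chung *et al.*, 1994] F. Chung, V. Faber, and T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.*, 1994.

[Cutkosky *et al.*, 2023] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*, 2023.

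[Ene *et al.*, 2019] A. Ene, H. Nguyen, and A. Vladu. Submodular maximization with matroid and packing constraints in parallel. In *STOC*, 2019.

[Filmus and Ward, 2014] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

[Gao *et al.*, 2021] H. Gao, H. Xu, and S. Vucetic. Sample efficient decentralized stochastic Frank-Wolfe methods for continuous DR-submodular maximization. In *IJCAI*, 2021.

[Hassani *et al.*, 2019] H. Hassani, A. Karbasi, A. Mokhtari, and Z. Shen. Stochastic conditional gradient++. arXiv:1902.06992, 2019.

[Li *et al.*, 2020] W. Li, P. Liu, and J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. In *STOC*, 2020.

[Lu *et al.*, 2026] Y. Lu, M. Pedramfar, and V. Aggarwal. Dec-BFTRL: Square-root regret for decentralized online upper-linearizable optimization under separation access with application to continuous submodular maximization. arXiv:2608.30271, 2026.

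[Mokhtari *et al.*, 2018] A. Mokhtari, H. Hassani, and A. Karbasi. Decentralized submodular maximization: Bridging discrete and continuous settings. In *ICML*, 2018.

[Rakhlin and Sridharan, 2013] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

[Scaman *et al.*, 2018] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. In *NeurIPS*, 2018.

[Vondrák, 2013] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

[Wan *et al.*, 2026] Y. Wan, Y. Shen, D. Yu, B. Xue, and M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502, 2026.

[Xie *et al.*, 2019] J. Xie, C. Zhang, Z. Shen, C. Mi, and H. Qian. Decentralized gradient tracking for continuous DR-submodular maximization. In *AISTATS*, 2019.

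[Zhang *et al.*, 2022] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*, 2022.

[Zhang *et al.*, 2023] Q. Zhang, Z. Deng, X. Jian, Z. Chen, H. Hu, and Y. Yang. Communication-efficient decentralized online continuous DR-submodular maximization. In *CIKM*, 2023.
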